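# DIVISION AND GLOBAL SUMS BREAK THE LOGARITHMIC RECURRENCE BARRIER IN UNIFORM GNNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A fixed recurrent GNN cell with exact multiplication computes graph-level $k$-round color refinement in $\Theta(\log n)$ recurrences for fixed $k\ge2$ (Anonymous, 2026). We study how far division lowers this count, with rational weights, exact arithmetic and a recurrent global sum.

If outputs of different classes need only differ, one fixed cell takes $O(k\log\log n)$ recurrences. The cell can be an ordinary MLP with the softsign activation. In contrast, multiplication and ReLU need $\Omega(\log n)$ recurrences even without an output margin. If outputs must be unit-separated, division gives $O(\log n/\log\log n)$ for each fixed $k$.

The second bound is optimal among cells that use ReLU only for graph-independent control, as the earlier cell does. With unrestricted ReLU we prove $\Omega(\sqrt{\log n/\log\log n})$. The first bound is also attained by a cell that receives a global mean and roughly $\log\log n$, in place of a global sum and $n$. In that restricted class, for fixed $k$ and $n$ a power of two, it is optimal up to a factor $O(\log\log\log n)$. The results count recurrences and do not reduce bit complexity.

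## 1 INTRODUCTION

Color refinement bounds the distinguishing power of message-passing networks (Xu et al., 2019; Morris et al., 2019), and a single recurrent ReLU network with rational weights attains it (Rosenbluth & Grohe, 2026). Anonymous (2026) asks how the gates in the shared cell affect the number of recurrences. For fixed $k\ge2$, ReLU cells need $\Omega(n^2/\log n)$ recurrences, and multiplication lowers this to $\Theta(\log n)$. The logarithmic lower bound assumes polynomial growth of magnitudes and an inverse-polynomial output margin. That paper leaves open which bounds survive when the margin may vanish faster.

Division is the remaining field operation, and it keeps every state rational. Inside one node it does no more for bit length than multiplication does. The difference arises in aggregation: adding $s$ fractions with unrelated denominators can multiply bit length by $s$. A graph with many colors needs a long code, but it may also supply the means to produce one quickly.

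The obstacle is cancellation, since a worst-case graph could make the sum collapse to a short fraction. We use a positive Hankel determinant to limit this cancellation. Measured in units of the colors' bit length, the length of a shared denominator at least squares in each step, until it is long enough to encode a refinement round. This takes $O(\log\log n)$ steps.

A margin requires large magnitudes as well. For this we store orthogonal-polynomial weights at the nodes. After $O(r)$ preparatory recurrences, each further global sum raises a number to a power greater than $r$.

Table 1: Recurrences for fixed $k\ge2$, with global aggregation allowed. The cell classes are defined in Section 2.

| Cell | Outputs | Recurrences | Source |
|---|---|---|---|
| ReLU MLP | exact or unit-separated | $\Omega(n^2/\log n)$ to $O(n^2)$ | Anonymous (2026) |
| ring | unit-separated | $\Theta(\log n)$ | Anonymous (2026) |
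| ring | exact | $\Omega(\log n)$ | Proposition 1 |
| clocked division | unit-separated | $\Theta(\log n/\log\log n)$ | Theorems 1, 4 |
| division | unit-separated | $\Omega(\sqrt{\log n/\log\log n})$ | Theorem 1 |
| division, or softsign MLP | exact | $O(\log\log n)$ | Theorem 3 |
| size-normalized division | exact | $\Omega(\log\log n/\log\log\log n)$ for $n$ a power of two; $O(\log\log n)$ | Theorems 2, 3 |

Our contributions are as follows.

- We construct one rational softsign MLP that, using global sums, computes every requested $\mathrm{CR}_k$ exactly in $O(k\log\log n)$ recurrences.
- We improve the logarithmic bound under unit separation too, using division and global sums. We prove a matching lower bound for cells whose ReLU gates serve only as a clock.
- We prove that doubly logarithmic time is nearly necessary for size-normalized cells, at orders that are powers of two.

## 2 SETTING AND CLOSEST PRIOR WORK

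**Color refinement.** Graphs are finite, simple and unfeatured, with $n\ge2$ vertices. Logarithms are binary. The coloring $c_0$ is constant, and
$$c_{i+1}(v)=\big(c_i(v),\{\!\{c_i(u):u\in N(v)\}\!\}\big).$$
Write $\mathrm{CR}_k(G)$ for the multiset of the colors $c_k(v)$. It determines $\mathrm{CR}_i(G)$ for $i\le k$, and $\mathrm{CR}_1(G)$ is equivalent to the degree multiset.

**Uniform recurrent Sum-GNNs.** We use the synchronous form of the model of Anonymous (2026). States have a fixed dimension $d$. The common initial state is a fixed rational affine function of $n$ and $k$, and
$$h_v^{t+1}=F\Big(h_v^t,\sum_{u\in N(v)}h_u^t,\sum_{u\in V}h_u^t\Big).$$
The number $T$ of recurrences depends only on $n$ and $k$. A fixed readout circuit is then applied to the sum or average of the states.

The model *exactly refines* $\mathrm{CR}_k$ if graphs of equal order and different $\mathrm{CR}_k$ have different outputs. It is *$\delta$-separated* if those outputs have $\ell_\infty$ distance at least $\delta(n)$. Unit separation means $\delta=1$.

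**Gate bases.** Cells and readouts are finite circuits with rational parameters.

- A *ring cell* has affine, ReLU and multiplication gates.
- A *division cell* also has gates $\mathrm{inv}(x)=1/x$, with $\mathrm{inv}(0)=0$.
- A *softsign cell* is an MLP with activation $\sigma(x)=x/(1+|x|)$ and an affine last layer.

A model is *clocked* if it has designated control coordinates such that their updates, and all ReLU inputs, are computed from the node's own control coordinates alone. Its readout has no ReLU. The multiplication cell of Anonymous (2026) is clocked.

Let $L=L(n)$ be the least integer with $2^{2^L}>n$. A model is *size-normalized* if it receives the global mean instead of the global sum, and is initialized from $(L,k)$ instead of $(n,k)$. Its neighbor sums are unchanged.

**Size of a rational function.** For given $n$, a rational function has *size* at most $b$ if it is a quotient of integer polynomials of degree at most $b$ and coefficient $\ell_1$-norm at most $n^b$. Reciprocals preserve size. A sum or product of functions of sizes $b,b'$ has size at most $b+b'+1$.

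**Relation to prior work.** The closest bound for a fixed deterministic cell in rational arithmetic is the $O(k\log n)$ of Anonymous (2026). That construction needs no recurrent global sum, although the accompanying lower bounds allow one. Aamand et al. (2022) use randomized, size-dependent networks. Khalife & Basu (2023) rule out constant depth for fixed piecewise polynomial networks. Rosenbluth (2026) observes that averaging can create large common denominators, which puts it outside his polynomial counting bound.

With generic real weights, analytic activations need only one layer per round (Amir et al., 2023; Bravo et al., 2024). Kojelis & Lutz (2026) obtain this for rational weights and sigmoid-like activations, assuming Schanuel's conjecture. These constructions have transcendental states. We share their use of linear independence, and the self and neighbor weights $1,2$ appear in Kojelis & Lutz. Rational states are never linearly independent over $\mathbb Q$, so we must exclude relations with small coefficients instead.

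Sums of reciprocals at a random point are known multiset fingerprints (Haböck, 2022). Our task is to generate a good point deterministically and quickly. A rational map of degree $s$ multiplies sufficiently large logarithmic heights by about $s$ (Hindry & Silverman, 2000), but reaching that range is the difficulty here. Lemma 2 works below it, in the spirit of Padé arguments for $G$-functions (Bombieri, 1981). Its determinant expansion and the identities in Lemma 5 are classical (Szegő, 1975).

## 3 RECURRENCE LOWER BOUNDS BEYOND MAGNITUDE GROWTH

We first check that dropping the margin does not help ring cells.

**Proposition 1 (Multiplication without a margin).** *A ring cell that exactly refines $\mathrm{CR}_1$ needs $\Omega(\log n)$ recurrences, even with arbitrary fixed real parameters.*

*Proof.* Regard the parameters and $1/n$ as $w=O(1)$ variables. Each ReLU returns its input or zero. By induction, every output coordinate is therefore the value of an integer polynomial in these variables, of degree at most $b=C^{T+1}$ and $\ell_1$-norm at most $n^b$. There are at most $(3n^b)^{(b+1)^w}$ such polynomials. There are at least $2^{n-1}$ degree multisets (Anonymous, 2026, Lemma 3). Hence $2^{O(T+1)}\log n\ge n-1$. □

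A division cell has no growth envelope, because its denominators may be tiny. We will find many graphs on which its output nevertheless stays moderate.

**Lemma 1 (Steady cubes).** *Consider nonzero real polynomials in at most $R$ variables whose degrees sum to at most $\Gamma\ge1$. Every axis-parallel cube of side $\Lambda$ contains one of side $\Lambda/(16R\Gamma^3)$ on which each polynomial has no zero and varies by a factor of at most two.*

*Proof.* Rescale the cube to $[-1,1]^R$. Let $P$ be the product of the polynomials, and let $\mu$ maximize $|P|$ on the cube. Markov's inequality gives $\|\partial_iQ\|_\infty\le\Gamma^2\|Q\|_\infty$ on the cube for every $Q$ of degree at most $\Gamma$. Thus the $j$th derivative of $P$ along any $u\in[-1,1]^R$ is bounded by $(R\Gamma^2)^j|P(\mu)|$. For complex $|t|\le1/(2R\Gamma^2)$, Taylor expansion gives
$$|P(\mu+tu)-P(\mu)|\le(\sqrt e-1)|P(\mu)|<|P(\mu)|.$$
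Each factor $f$ therefore satisfies $f(\mu+tu)/f(\mu)=\prod_l(1-t/t_l)$, with at most $\Gamma$ roots $t_l$, all outside this disc.

At $t=1/(8R\Gamma^3)$ the ratio is within $e^{1/4}-1<1/3$ of one. As $u$ varies, the points $\mu+tu$ cover a subcube of side $t$. □

Call a rational function $P/Q$ *steady* on a cube if it is identically zero, or if both $P$ and $Q$ satisfy the conclusion of Lemma 1 there. We also use two published results.

- Suppose a set family has $a$ real parameters, and membership is decided by $b$ arithmetic operations, including division, and comparisons. Then its VC dimension is $O(ab)$ (Goldberg & Jerrum, 1995).
- For a family of VC dimension at most $D$ on $[s]$ and $0<\varepsilon\le1/2$, some set of size $O((D/\varepsilon)\log(D/\varepsilon))$ meets every member with more than $\varepsilon s$ elements (Haussler & Welzl, 1987).

**Theorem 1 (Division with a margin).** *Suppose a division cell refines $\mathrm{CR}_1$ with separation $\delta(n)\ge2^{-n^{1/20}}$. Then*
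$$T=\Omega\big(\sqrt{\log n/\log\log n}\big).$$
*If the model is clocked, then $T=\Omega(\log n/\log\log n)$.*

*Proof.* Put $\tau=T+2$ and $s=\lfloor n^{1/10}\rfloor$. Suppose that $\tau\log\tau\le c\log n$ in the clocked case, or $\tau^2\log\tau\le c\log n$ in general. We derive a contradiction for a small model-dependent $c>0$ and all large $n$.

The plan is to show that many unions of cliques have the same global sums as real-weighted mixtures of a few clique sizes.

*Weighted unions of cliques.* Let $\theta=(\theta_0,\dots,\theta_T)$ be any sequence in $\mathbb R^d$. For $j\in[s]$, run
$$h^{t+1}=F(h^t,(j-1)h^t,\theta_t)$$
from the initial state. Put $Z_j(\theta)=(1,h^0,\dots,h^T)\in\mathbb R^m$, where $m=d(T+1)+1$. For real weights $\mu_j$ with sum $n$, the equation
$$\sum_j\mu_jZ_j(\theta)=(n,\theta)\tag{1}$$
has a unique solution $\theta(\mu)$, since $h^t$ depends only on $\theta_0,\dots,\theta_{t-1}$. If each $\mu_j/j$ is a nonnegative integer, this solution is the sequence of global sums on the disjoint union containing $\mu_j/j$ copies of $K_j$.

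*A small set of pivots.* The sets $\{j:\langle a,Z_j(\theta)\rangle>b\}$, with parameters $(a,b,\theta)$, have VC dimension $O(\tau^2)$. Apply the second cited result with $\varepsilon=1/(4m)$, and add $1$ and $2$. We obtain a set $J$ of $R=O(\tau^4)$ *pivots* with the following property.

> For every $\theta$, an intersection of $2m$ closed halfspaces that contains $Z_i(\theta)$ for all $i\in J$ contains $Z_j(\theta)$ for at least $s/2$ indices $j$.

From now on $\mu$ is supported on $J$. Its free coordinates are $\mu_i$ for $i\in J\setminus\{1\}$, and $\mu_1$ makes the sum $n$. Start with the cube $[n/(4R),n/(2R)]^{R-1}$.

*Shrinking the cube.* A *branch* specifies whether each ReLU acts as zero or as the identity. Given a branch, we can evaluate gates formally in $\mathbb Q(\mu)$, with $\mathrm{inv}(0)=0$. A global sum has $R$ terms, so each recurrence multiplies size by $O(R)$. All formal values, and all determinants of order at most $m$ formed from them, thus have size at most some $\Delta=\tau^{\Theta(\tau)}$.

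A steady function has constant sign, and vanishes either everywhere or nowhere. Hence making formal values steady fixes the behavior of the ReLU and inv gates that read them. We apply Lemma 1 in three stages.

1. Make all gate values of the pivots steady. For a clocked model the branch is independent of $\mu$, so one application suffices and shrinks the side by a factor $\Delta^{O(1)}$. In general, treat the $O(\tau)$ gate positions in order, handling all pivots together at each position. This costs $\Delta^{O(\tau)}$. On the resulting cube, $\theta(\mu)$ is one vector of rational functions.

2. Using this vector, list the gate values for every $j\in[s]$ and for the readout, each under all $2^{O(\tau)}$ of its own branches. Make them all steady, at cost $s^3\Delta^{O(1)}$. By induction over gates, each $Z_j=Z_j(\theta(\mu))$ and the output now agree with listed functions throughout the cube.

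3. In the matrix with columns $Z_1,\dots,Z_s$, make steady every minor that uses at most one nonpivot column. There are $s\Delta^{O(1)}$ such minors, so this costs $s^3\Delta^{O(1)}$.

For small $c$, we have $\Delta\le n^{1/100}$, and the final cube $\mathcal C$ has side at least $n^{0.39}\ge40s^2$.

*Expressing other types through the pivots.* Fix a point of $\mathcal C$, and let $\rho$ be the rank of the pivot columns there. Choose a $\rho\times\rho$ pivot minor of largest absolute value, with column set $I$. By Cramer's rule, all pivot columns lie in
$$\Big\{\sum_{i\in I}\gamma_iZ_i:|\gamma_i|\le1\Big\}.$$
This set is an intersection of $2m$ halfspaces. It therefore contains $Z_j$ for all $j$ in a set $U_0$ of at least $s/2-R\ge s/4$ nonpivots.

For $j\in U_0$, the minors of order $\rho+1$ on the columns $I\cup\{j\}$ vanish at the chosen point. By steadiness they vanish on $\mathcal C$. Consequently, throughout $\mathcal C$,
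$$Z_j=\sum_{i\in J}\gamma_{ji}(\mu)Z_i,\qquad|\gamma_{ji}(\mu)|\le16.\tag{2}$$
Here $\gamma_{ji}=0$ for $i\notin I$. The other coefficients are continuous quotients of two steady minors, each varying by a factor of at most four.

*Many graphs with moderate outputs.* Choose a point $\nu$ within $\ell_\infty$ distance $s$ of the center of $\mathcal C$, with each free coordinate $\nu_i$ a multiple of $i$. For $U\subseteq U_0$, let $G_U$ consist of

- $\nu_i/i$ copies of $K_i$ for each $i\in J\setminus\{1\}$;
- one copy of $K_j$ for each $j\in U$;
- enough isolated vertices to reach order $n$.

The first two parts use at most $n/2+s^2$ vertices. By (2), the continuous map
$$\mu\longmapsto\Big(\nu_i+\sum_{j\in U}j\,\gamma_{ji}(\mu)\Big)_{i\in J\setminus\{1\}}$$
sends $\mathcal C$ into itself. Brouwer's theorem gives a fixed point $\mu^U$.

Evaluate the left side of (1) with the weights of $G_U$ at $\theta=\theta(\mu^U)$, and substitute (2). The coefficient of $Z_i$ becomes $\mu_i^U$ for $i\ne1$. The first coordinate forces the same for $i=1$. By uniqueness in (1), the global sums of $G_U$ are exactly $\theta(\mu^U)$.

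Every nonzero output coordinate on $\mathcal C$ is a steady function $P/Q$ of size at most $\Delta$. At the integer point $\nu$ we have $|Q|\ge1$ and $|P|\le n^{2\Delta}$. Hence all output coordinates of all $G_U$ are at most $4n^{2\Delta}$ in absolute value.

These graphs have pairwise different degree multisets. If the output dimension is $d'$, packing gives
$$2^{s/4}\le\big(1+8n^{2\Delta}/\delta(n)\big)^{d'}.$$
Thus $s=O(\Delta\log n+n^{1/20})$, a contradiction. □

Without a margin we need exact collisions. We obtain them when the cell cannot read the graph order.

**Theorem 2 (Size-normalized division without a margin).** *A size-normalized division cell that exactly refines $\mathrm{CR}_1$ needs $\Omega(\log\log n/\log\log\log n)$ recurrences when $n$ is a power of two. This holds already on connected graphs.*

*Proof.* Set $T=\lfloor c\log\log n/\log\log\log n\rfloor$ and $s=d(T+1)+2$. For $j\in[s]$, let the block $B_j$ be a path with $j$ leaves attached to one vertex at distance at least $T$ from both ends. Choose the path lengths so that $N_0=\sum_j|B_j|$ is a power of two and $N_0=O(T^2)$.

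For a positive integer vector $\mu$, form $G(\mu)$ by joining $\mu_j$ copies of each $B_j$ end to end in a cycle. The color $c_T(v)$ depends only on the type of $v$'s block and its position in that block. Given the earlier global means, the same is true of its state at every time $t\le T$.

Run the cell on $G(\mathbf1)$ from the initial state prescribed for order $n$. Let $b_{j,t}\in\mathbb Q^d$ be the sum of the states in $B_j$ at time $t$. Each recurrence multiplies bit length by $O(N_0)$, so these vectors have $T^{O(T)}\log L$ bits. The $s-1$ equations
$$\sum_j\epsilon_j|B_j|=0,\qquad\sum_j\epsilon_jb_{j,t}=0\quad(0\le t\le T)$$
have a nonzero integer solution. Clearing denominators and applying Cramer's rule gives one with $\log\|\epsilon\|_\infty\le T^{O(T)}\log L$.

For small $c$ and large $n$ this bound is at most $\sqrt{\log n}$. Thus $M=n/N_0$ is an integer exceeding $\|\epsilon\|_\infty$. The graphs $G(M\mathbf1)$ and $G(M\mathbf1+\epsilon)$ both have order $n$. By induction on $t$, both have the same global means as $G(\mathbf1)$ through time $T$. Their outputs therefore agree at any stopping time up to $T$. Their numbers of vertices of degree $j+2$ differ by $\epsilon_j$. □

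## 4 TWO DIVISION COMPILERS

### 4.1 Exact outputs

Write $\operatorname{den}(z)$ for the reduced denominator of $z$, and put $\beta(z)=\log\operatorname{den}(z)$.

**Lemma 2 (Denominator amplification).** *Let $a_1,\dots,a_n$ be integers in $[1,X]$ taking at least $r\ge1$ distinct values. If $w=p/q>0$ is in lowest terms, then*
$$\operatorname{den}\Big(\sum_{v=1}^n\frac1{w+a_v}\Big)\ge\frac{q^r}{n^rX^{r(r-1)}}.$$

*Proof.* Put $A_j=\sum_va_v^j/(w+a_v)$ and $\mathcal H=\det(A_{i+j})_{0\le i,j<r}$. The Cauchy–Binet and Vandermonde formulas give
$$\mathcal H=\sum_{I\subseteq[n],\,|I|=r}\ \prod_{u,v\in I,\,u<v}(a_u-a_v)^2\prod_{v\in I}\frac q{p+qa_v}.$$
Thus $0<\mathcal H\le n^rX^{r(r-1)}$, and the denominator of $\mathcal H/q^r$ is coprime to $q$.

Next, $A_{j+1}+wA_j=\sum_va_v^j$ is an integer. Add $w$ times row $i-1$ to row $i$, for $i=r-1,\dots,1$. Every row except the top one becomes integral. By the same identity, the entries of the top row lie in $\mathbb Z[w]+\mathbb Z[w]A_0$. Hence $\operatorname{den}(A_0)\mathcal H\in\mathbb Z[1/q]$.

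The denominator of $\operatorname{den}(A_0)\mathcal H/q^r$ therefore divides a power of $q$ and is coprime to $q$. This number is a positive integer, so $\operatorname{den}(A_0)\ge q^r/\mathcal H$. □

For a coloring $x:V\to\mathbb Q_{\ge0}$ and a rational $z>0$, define
$$g_v=\frac1{1+z+x_v},\qquad z^+=\Big(\frac1n\sum_vg_v\Big)^{32},\qquad x_v^+=g_v+2\sum_{u\in N(v)}g_u.\tag{3}$$
A pair of positive integers $(D,X)$ *scales* $x$ if $X\ge n$ and every $a_v=D(1+x_v)$ is an integer at most $X$. In particular $D\le X$.

**Lemma 3 (Growth and independence).** *Let $(D,X)$ scale $x$.*

1. *If $x$ takes at least $r\ge1$ values and $\beta(z)\ge6r\log X$, then $\beta(z^+)\ge16r\beta(z)$.*
2. *If $x$ takes exactly $s$ values and $\beta(z)\ge6\log X$, then $L$ iterations of $z\mapsto z^+$ reach $\beta(z)\ge6s\log X$.*
3. *Suppose $(D,X)$ scales two colorings with at most $s$ values each, and $\beta(z)\ge6s\log X$. Let $\xi$ range over the union of their value sets. Then the numbers $1/(1+z+\xi)$ satisfy no nontrivial integer relation of $\ell_1$-norm at most $4n$.*

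*Proof.* Put $w=Dz$, so that $\operatorname{den}(w)\ge\operatorname{den}(z)/X$.

(1) The mean $S$ of the $g_v$ satisfies $nS/D=\sum_v1/(w+a_v)$. Lemma 2 and $n,D\le X$ give
$$\beta(S)\ge r\beta(z)-(r^2+r+1)\log X\ge r\beta(z)/2.$$
Finally, $\beta(z^+)=32\beta(S)$.

(2) By (1), the ratio $u=\beta(z)/\log X$ increases at every iteration. While $u<6s$, we may take $r=\lfloor u/6\rfloor\ge u/12$, so the next ratio is at least $u^2$. It remains to note that $6^{2^L}\ge6n$.

(3) A relation $\sum_j\epsilon_j/(w+a_j)=0$, over distinct $a_j$, makes $w$ a root of
$$\sum_j\epsilon_j\prod_{i\ne j}(W+a_i).$$
This integer polynomial is nonzero, as evaluation at $-a_j$ with $\epsilon_j\ne0$ shows. Its coefficients have absolute value at most $4n(X+1)^{2s-1}<X^{4s+1}$. Since $\operatorname{den}(w)$ divides its leading coefficient, $\operatorname{den}(z)<X^{4s+2}\le X^{6s}$, a contradiction. □

**Theorem 3 (One cell for every refinement depth).** *There is a fixed clocked division cell using global sums that, given $n$ and $k\ge1$, runs for $O(kL)=O(k\log\log n)$ recurrences and outputs two rationals. On graphs of order $n$, the outputs agree if and only if the $\mathrm{CR}_k$ values agree. The same holds for a fixed size-normalized division cell, and for a fixed softsign cell using global sums.*

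*Proof.* Start with $x\equiv0$, $y=0$ and $z=2^{-2^{L+3}}$. Perform stages $0,\dots,k$, each consisting of $L+1$ steps. Every step evaluates (3) and simultaneously sets
$$z\leftarrow z^+,\qquad y\leftarrow y^+=(y+zz^+)/2.$$
The last step of each stage also sets $x\leftarrow x^+$. The output is $(y,z)$. Throughout, $0<z<1$ and $0\le y<1$.

*The scaling invariant.* We show that stage $i$ starts with a pair $(D_i,X_i)$ that scales $x$ and satisfies $\beta(z)\ge6\log X_i$. Initially take $(1,2^{2^L})$.

Suppose $x$ takes $s$ values in stage $i$. By Lemma 3(2), the last step of the stage uses a reduced fraction $z=p/q$ with $q\ge X_i^{6s}$. Define
$$D_{i+1}=\prod_a(pD_i+aq),\qquad X_{i+1}=q^{2s},\tag{4}$$
where $a$ ranges over the $s$ distinct values of $a_v$. Since $g_v=qD_i/(pD_i+a_vq)$, the number $D_{i+1}(1+x_v^+)$ is an integer. It is at most
$$2n(2qX_i)^s\le q^sX_i^{2s+2}\le X_{i+1}.$$
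Lemma 3(1) with $r=s$ gives $\beta(z^+)\ge8\log X_{i+1}$, proving the invariant.

*The output determines all earlier values of $z$.* Every step has $\operatorname{den}(z^+)\ge\operatorname{den}(z)^{16}$. It follows inductively that $\operatorname{den}(y)\le\operatorname{den}(z)^2$, because
$$\operatorname{den}(y^+)\le2\operatorname{den}(z)^3\operatorname{den}(z^+)\le\operatorname{den}(z^+)^2.$$
Suppose two runs reach the same $(y^+,z^+)$ from $(y,z)$ and $(\tilde y,\tilde z)$. If $z\ne\tilde z$, then $z^+=(y-\tilde y)/(\tilde z-z)$. Since $|\tilde z-z|<1$,
$$\operatorname{den}(z^+)\le\operatorname{den}(y)\operatorname{den}(\tilde y)\operatorname{den}(z)\operatorname{den}(\tilde z)\le\max\{\operatorname{den}(z),\operatorname{den}(\tilde z)\}^6.$$
This contradicts the growth in one of the runs. Hence $z=\tilde z$, and then $y=\tilde y$. Working backwards, equal outputs force equal sequences of $z$ values.

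*Correctness.* Suppose $G$ and $H$ have equal outputs. We show by induction that in stage $i$ they have the same pair $(D_i,X_i)$, and that
$$x_v=x_w\iff c_i(v)=c_i(w)\qquad(v,w\in V(G)\sqcup V(H)).$$
This is immediate for $i=0$. At the last step of stage $i$, the common $z$ satisfies the bound of Lemma 3(2) for both graphs, so Lemma 3(3) applies.

Equality of $z^+$ gives equality of $\sum_vg_v$. The histograms of $x$ therefore agree. This proves $\mathrm{CR}_i(G)=\mathrm{CR}_i(H)$, and also that the pairs (4) agree.

Likewise, $x_v^+$ determines the coefficient of each $1/(1+z+\xi)$ in (3). The unique odd coefficient identifies $x_v$. After subtracting one there, the coefficients are twice the neighbor counts. Thus $x^+$ represents $c_{i+1}$, completing the induction.

Conversely, suppose $\mathrm{CR}_k(G)=\mathrm{CR}_k(H)$. By induction over the steps, $y$ and $z$ agree in the two runs, and $x$ in stage $i$ is the same function of $c_i$. Hence the outputs agree.

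*Implementation.* Repeated squaring finds $L$ and the initial $z$ in $O(L)$ recurrences. Each step needs one recurrence to store $g_v$ and one to read its aggregates. Integer counters are tested by $\mathrm{ReLU}(j)-\mathrm{ReLU}(j-1)$. Products with Boolean phase flags select the updates, as in Anonymous (2026). The readout averages the common values $(y,z)$.

This cell is clocked. It uses $n$ only to find $L$ and to form a mean, which gives the size-normalized version. Appendix A gives the softsign version. □

### 4.2 Unit-separated outputs

Fix $k\ge1$. For a positive tuple $\mathbf z=(z_0,\dots,z_k)$, put $x^0\equiv0$. Obtain $x^{i+1}$ from $x^i$ by the color update in (3) at $z=z_i$, and define
$$W_G(\mathbf z)=\frac1n\sum_v\frac1{1+z_k+x_v^k}.$$
Call a sequence *$E$-steep* if $z_0\ge n^E$ and $z_{i+1}\ge z_i^E$ for all $i$. Put $E(s)=(14s)^{k+1}$.

**Lemma 4 (Steep evaluation).** *Let $G,H$ have order $n$, and let $\mathbf z$ be $E(s)$-steep.*

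1. *If $1\le i\le k$ and $c_{i-1}$ takes at most $s$ values on $G$, then $x^i$ and $c_i$ induce the same partition of $V(G)$.*
2. *If $c_k$ takes at most $s$ values on each graph and $\mathrm{CR}_k(G)\ne\mathrm{CR}_k(H)$, then $|W_G(\mathbf z)-W_H(\mathbf z)|\ge z_k^{-E(s)}$.*

*Proof.* First treat the $z_i$ as indeterminates. For distinct $\xi\in\mathbb Q(z_0,\dots,z_{i-1})$, the functions $1/(1+z_i+\xi)$ have distinct poles and are linearly independent. The coefficient argument in Theorem 3 shows that the formal $x^i$ represents $c_i$ across graphs. It also shows that the formal $W_G$ determines $\mathrm{CR}_k(G)$.

Group equal terms in each sum. A round with at most $s$ colors takes size $b\ge1$ to size at most $s(b+6)\le7sb$. Every nonzero difference relevant to (1) or (2) therefore has size at most $b=2(7s)^{k+1}+1\le E(s)-1$.

Now let $f$ be a nonzero integer polynomial of degree at most $b$ and $\ell_1$-norm at most $n^b$. Order its monomials lexicographically, with $z_k$ most significant. At $\mathbf z$, steepness makes the leading monomial exceed every other by a factor of at least $z_0\ge2n^b$. Hence
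$$\tfrac12\le|f(\mathbf z)|\le n^bz_k^b\le\tfrac12z_k^{b+1}.$$
Applying this to numerators and denominators proves both claims. □

For a coloring $x$ and an integer $r$, start with $\omega^{-1}=0$ and $\omega^0=1$, and run the Stieltjes recurrence
$$\omega_v^{j+1}=\Big(x_v-\mathrm{inv}(N_j)\sum_ux_u(\omega_u^j)^2\Big)\omega_v^j-N_j\,\mathrm{inv}(N_{j-1})\,\omega_v^{j-1},\qquad N_j=\sum_u(\omega_u^j)^2.$$
The sums are global. Computing $\omega^r$ takes $O(r)$ recurrences. After that, each evaluation of
$$B_x(z)=\Big(N_r\cdot\mathrm{inv}\Big(\sum_v\frac{\omega_v^r}{z+x_v}\Big)\Big)^2\ge0$$
takes $O(1)$ recurrences.

**Lemma 5 (Magnitude amplification).** *If $x\ge0$ takes more than $r$ values, then $B_x(z)\ge z^{2r+2}$ for every $z>0$.*

*Proof.* In this case $N_r>0$ and $\omega_v^r=\pi(x_v)$, where $\pi$ is the monic orthogonal polynomial of degree $r$ for the inner product $\sum_vf(x_v)g(x_v)$. Its zeros lie in $[\min x,\max x]$ (Szegő, 1975, §§3.2–3.3). Thus $|\pi(-z)|\ge z^r$.

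The polynomial $(\pi(t)-\pi(-z))/(t+z)$ has degree below $r$, so it is orthogonal to $\pi$. This gives
$$\pi(-z)\sum_v\frac{\pi(x_v)}{z+x_v}=\sum_v\frac{\pi(x_v)^2}{z+x_v}\in(0,N_r/z].$$
The sum inverted in $B_x$ is therefore nonzero, with absolute value at most $N_rz^{-r-1}$. □

**Theorem 4 (Sublogarithmic unit separation).** *For every fixed $k\ge1$, there is a clocked division cell using global sums that runs for $O_k(\log n/\log\log n)$ recurrences. On graphs of equal order, its outputs agree when the $\mathrm{CR}_k$ values agree, and are otherwise at distance at least one.*

*Proof.* Set
$$r=\lceil2^{L/2}\rceil,\qquad\ell=\lceil2^L/L\rceil,\qquad K=4(k+1)\ell.$$
Since $\ell\ge\max\{2,L/2\}$ and $r^{2\ell}>n$, we have
$$2^K\ge E(r),\qquad(2r+2)^K\ge E(n).$$
Control counters compute these parameters in $O_k(L+r+\ell)$ recurrences. The cell then makes two passes.

In the first pass it starts from $n$ and squares $K$ times per entry, producing an $E(r)$-steep tuple. It computes $x^1,\dots,x^k$ at this tuple and prepares their Stieltjes weights. This defines
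$$\Phi(z)=z^2+\sum_{i=1}^kB_{x^i}(z).$$

In the second pass it sets $z_{-1}=n$ and $z_i=\Phi^{\circ K}(z_{i-1})$ for $0\le i\le k+2$. With $M=z_{k+2}$, it outputs
$$M\cdot\big(1,z_0,\dots,z_k,W_G(\mathbf z)\big).$$
The total is $O_k(K+r)=O_k(\log n/\log\log n)$ recurrences, with $O(k)$ registers. Every register is a function of $c_k(v)$ and earlier global sums. Hence equal $\mathrm{CR}_k$ values give equal outputs.

The second sequence is always $E(r)$-steep. Suppose $c_k$ takes more than $r$ values, and let $i$ be the first round with this property. By Lemma 4(1), the first-pass coloring $x^i$ takes more than $r$ values. Lemma 5 then makes the second sequence $E(n)$-steep.

Now let $\mathrm{CR}_k(G)\ne\mathrm{CR}_k(H)$. If either graph has more than $r$ colors in round $k$, call it $G$ and put $s=n$. Otherwise put $s=r$. The sequence computed on $G$ is $E(s)$-steep, so Lemma 4(2) gives
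$$|W_G(\mathbf z)-W_H(\mathbf z)|\ge1/z_{k+1}.\tag{5}$$

Suppose the outputs are at distance less than one, and use primes for the values computed on $H$. Then $|M-M'|<1$. For corresponding unscaled entries $\zeta,\zeta'$ we have $M'|\zeta-\zeta'|<1+\zeta$, and therefore
$$|\zeta-\zeta'|\le\eta:=4z_k/M.$$
The map $t\mapsto1/(1+t)$ is 1-Lipschitz for $t\ge0$. Induction over the rounds gives $|W_H(\mathbf z)-W_H(\mathbf z')|\le(2n)^k\eta$. Consequently,
$$|W_G(\mathbf z)-W_H(\mathbf z)|\le\frac{8(2n)^kz_k}M\le\frac{z_k^2}M<\frac1{z_{k+1}},$$
contradicting (5). □

**Corollary 1 (Multiplication versus division).** *Fix $k\ge1$ and allow global sums. Under unit separation, the optimal recurrence count is $\Theta(\log n)$ for clocked ring cells and $\Theta(\log n/\log\log n)$ for clocked division cells. For exact refinement, ring cells still need $\Omega(\log n)$ recurrences, whereas division and softsign cells attain $O(\log\log n)$.*

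*Proof.* Combine Proposition 1 and Theorems 1, 3 and 4 with the $O(k\log n)$ clocked ring cell of Anonymous (2026, Theorem 6). □

## 5 IMPLICATIONS AND LIMITATIONS

A softsign cell is bounded and Lipschitz. With an inverse-polynomial margin, Theorem 4 of Anonymous (2026) therefore forces $\Omega(n^2/\log n)$ recurrences for fixed $k\ge2$. Without the margin, our Theorem 3 gives $O(\log\log n)$. Thus the lower bounds based on magnitude growth do not survive vanishing separation in general, even when all weights and states are rational. The logarithmic bound does survive for ring cells.

The savings have a precision cost. The recursion in Theorem 3 satisfies $\beta(z^+)=O(n\beta(z))$, which bounds its states by $n^{O(k\log\log n)}$ bits. The earlier multiplication cell uses $n^{O(k)}$ bits. We prove no polynomial bit bound for Theorem 4. That theorem also uses the convention $\mathrm{inv}(0)=0$ and a cell that depends on $k$.

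**Open gaps.** With graph-dependent ReLU inputs, Theorems 1 and 4 leave a quadratic gap. We do not know whether either speedup is possible without global aggregation.

We also have no superconstant lower bound, at fixed $k$, for exact division cells that know $n$. Such a bound for $\mathrm{CR}_1$ would have a number-theoretic consequence. Let $f$ be an integer polynomial that is positive on the positive integers. The sum $\sum_v1/(f(n)+\deg v)$ determines the degree multiset whenever each of $f(n),\dots,f(n)+n-1$ has a prime factor exceeding $n$. Indeed, such a prime divides only one of these denominators and no nonzero difference of multiplicities. Ruling out constant time would thus show that, for every such $f$, infinitely many of these intervals contain an integer with no prime factor exceeding $n$.

## 6 CONCLUSION

With division and a global sum, the colors of the input graph can accelerate the arithmetic needed to encode them. For fixed $k$, this lowers the recurrence count from $\Theta(\log n)$ to $O(\log\log n)$ for exact outputs. For unit-separated outputs it gives $O(\log n/\log\log n)$, which is optimal among clocked division cells.

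## A THE FIXED SOFTSIGN CELL

### A.1 Exact primitives

For a rational $c>0$ and all $t\ge c$,
$$\frac1t=\frac{1-\sigma(t/c-1)}c.$$
One neuron therefore computes a reciprocal on any positive range bounded away from zero. Shift a bounded input into $[1,B]$ and use the classical identities
$$t=\frac1{1/t},\qquad t^2+t=\frac1{1/t-1/(t+1)}.$$
They give the identity map and the square in two layers. Polarization then gives exact products of bounded inputs.

The chain $t\mapsto1/t\mapsto t/(t+1)\mapsto t+1$ gives the identity in three layers. Bounded values can thus be delayed by any number of layers greater than one, so subnetworks can be aligned into one MLP.

The identity $t|t|=t-\sigma(t)(1-t^2)$ gives $\mathrm{ReLU}(t)^2=(t^2+t|t|)/2$ on bounded intervals. We can therefore compute
$$\chi(t)=2\,\mathrm{ReLU}(t)^2-4\,\mathrm{ReLU}(t-\tfrac12)^2+2\,\mathrm{ReLU}(t-1)^2,$$
which is zero for $t\le0$ and one for $t\ge1$.

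### A.2 Registers

After the first recurrence, every register lies in $[-1,1]$. Unbounded inputs enter only first-layer neurons.

The global sum of a constant-one coordinate is $n$, and $1/n=1-\sigma(n-1)$. We store $\rho_v=1/(1+x_v)$ in place of $x_v$. Then
$$g_v=\frac{\rho_v}{1+z\rho_v},\qquad\rho_v^+=1-\sigma\Big(g_v+2\sum_{u\in N(v)}g_u\Big).$$
Nodes store both $g_v$ and $g_v/n$. The global sum of the latter is the bounded mean in (3). The updates of $y$ and $z$ use only bounded products.

### A.3 Control

A counter $j\ge0$ is stored as $\kappa=1/(1+j)$. Its increment is $\kappa/(1+\kappa)$, and for $j\ge1$ its decrement is $\kappa/(1-\kappa)$. Its zero test is $\chi(2\kappa-1)$. The first recurrence converts the input $k$ to $1-\sigma(k)$ and clears the input coordinates.

To find $L$, maintain $1/m$ for $m=2^{2^j}$ by squaring. This register and its global sum give, as an affine combination,
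$$e=(n+\tfrac12)/m-1.$$
This number is negative exactly when $m>n$, and $|e|\ge1/(4n+2)$. Store $\sigma(e)$. Its global sum $n\sigma(e)$ has the same sign and absolute value at least $1/7$. Hence $\chi\big(8\sigma(n\sigma(e))\big)$ is exactly the indicator of $m\le n$. Each comparison takes a constant number of recurrences.

Finally, the next state is the sum of the candidate updates multiplied by Boolean phase and test flags. An inactive subnetwork may receive an input outside its intended range. Its output is still bounded by a fixed constant, because $\sigma$ is bounded, so multiplication by the zero flag removes it exactly. This yields one rational softsign MLP, independent of $n$ and $k$, that performs the algorithm of Theorem 3 in $O(kL)$ recurrences. □
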